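# Iterative Estimation with Discrete Independent Instruments: Minimax Rates without Saturation and for Rough Regression Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonparametric regression with continuous endogenous regressors and a discrete instrument that is independent of the error. Centorrino, Fève and Florens obtain a rate for a Landweber–Fridman estimator that stops improving at a fixed level of smoothness, and ask whether iterating in a Hilbert scale gives the optimal rate. We show that it does. With smoothness $s$ and degree of ill-posedness $a$, the rate is $n^{-s/(2s+2a-\theta)}$ for $s>a+\theta/2$, where $\theta\in[0,1]$ describes the sampling noise and $\theta=0$ is always admissible. For $\theta>0$, this is faster than the rate previously regarded as optimal. A data-driven stopping rule loses only a logarithmic factor. Under an additional link condition, a second Hilbert scale gives the rate $n^{-s/(2s+2a-1)}$ also for rough functions with $s<a$. For a binary instrument and a scalar regressor, we show that neither the rates nor the logarithmic factor can be improved.

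## 1. Introduction

Many instruments in applied economics take few values, while the regressor they are meant to shift is continuous. Mean independence then gives too few restrictions to recover a function. Full independence gives a continuum of them. We consider the model
$$Y=\varphi_\dagger(X)+U,\qquad U\perp\!\!\!\perp W, \tag{1.1}$$
with $X$ continuous and $W$ discrete. Here $\varphi_\dagger$ solves a nonlinear integral equation $T(\varphi)=0$ whose operator must be estimated.

Centorrino, Fève and Florens (2019, henceforth CFF) solve this equation by Landweber–Fridman (LF) iteration. Let $s$ be the smoothness of $\varphi_\dagger$ and $a$ the degree of ill-posedness. Their Theorem 4.1 and its corollary give at best the root mean integrated squared error $n^{-s/(2s+2a)}$, and only for $s<a+2$. However large $s$ is, their bound stays slower than $n^{-(a+2)/(4a+4)}$. It also contains terms for the estimated adjoint and the initial estimator, and it requires the tuning parameters to be tied to the tails of $U$. CFF leave open whether the rate is optimal, whether LF in Hilbert scales reaches the optimal rate, and how to tune the method from the data.

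We answer these questions for a Hilbert-scale version of their algorithm, and we extend the range of smoothness in both directions.

First, we remove the saturation and the two extra terms (Theorem 4.1). No smoothness of densities in $x$ is needed, nor any lower bound on the density of $U$. The rate becomes $n^{-s/(2s+2a-\theta)}$. The gain $\theta$ arises because the error of an empirical distribution function has little mass at high frequencies.

Second, we give a stopping rule that does not use $s$, $a$ or $\theta$ (Theorem 4.2).

Third, we treat rough functions (Theorem 4.3). The identification set of CFF requires $s\ge a$. By matching derivatives of the conditional distribution functions, we obtain identification and rates below this threshold. In Example 1, $s>2$ suffices however large $a$ is.

Finally, we prove matching lower bounds (Theorem 5.1).

The closest other results are those of Dunker, Florens, Hohage, Johannes and Mammen (2014) and Dunker (2021) on regularized Newton methods. The former allow low smoothness, but assume a tangential cone condition for the estimated operator. The latter avoids saturation and studies adaptive stopping, under a source condition that amounts to $s\ge a$. Both have a term for the estimated derivative. Both also measure the noise by its norm, which for the operator $T$ yields at best $n^{-s/(2s+2a)}$.

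For other moment restrictions, optimal rates are given by Hall and Horowitz (2005), Horowitz and Lee (2007), Chen and Reiss (2011) and Chen and Pouzo (2012). Tan and Syrgkanis (2026) study data-driven regularization in conditional moment models.

Several of our tools are borrowed. LF in Hilbert scales for nonlinear problems with deterministic noise is due to Neubauer (2000), and one-sided link conditions are used by Egger and Neubauer (2005). Our induction descends from those papers and from Hanke, Neubauer and Scherzer (1995). The gain from computing the variance of the propagated noise is familiar in statistical inverse problems (Bissantz, Hohage, Munk and Ruymgaart, 2007; Bauer, Hohage and Munk, 2009). The criterion is a distance from independence, as in Brown and Wegkamp (2002).

Section 2 discusses identification and Section 3 defines the estimator. Section 4 gives the upper bounds. Section 5 treats a binary instrument and gives the lower bounds. Proofs are in the Appendix.

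**Notations.** $L^2_0$ is the space of square-integrable functions on $[0,1]^p$ with integral zero. We write $\|\cdot\|$ for its norm and for operator norms, and $|\cdot|$ for the $\ell^2$ norm. $H^l$ is the usual Sobolev space. We set $\ell=\log n$, and $n$ is always taken large enough. The constant $C$ may change between occurrences. It depends only on the constants in the assumptions and on the fixed ingredients of the algorithm.

## 2. Local identification under independence

Let $X\in[0,1]^p$, and let $W$ take finitely or countably many values. We fix the location by $\varphi_\dagger\in L_0^2$ and leave the location of $U$ free. Let $I_W=(1\{W=w\})_w$ and $\tau=E(I_W)$. Independence gives $T(\varphi_\dagger)=0$, where
$$T(\varphi)(u)=E\big[(I_W-\tau)\,1\{Y-\varphi(X)\le u\}\big].$$

Let $\{\chi_k\}_{k\ge1}$ be an orthonormal basis of $L_0^2$, and let $\Pi_K$ be the projection on $V_K=\operatorname{span}(\chi_1,\dots,\chi_K)$. Put
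$$\Lambda\chi_k=k\chi_k,\qquad \|h\|_r=\|\Lambda^rh\|.$$
For a cosine or trigonometric basis ordered by frequency, $\|\cdot\|_r$ is a Sobolev norm of order $pr$.

On the image side, fix a bounded probability density $\omega$ and an integer $b\ge0$. Let $\mathbb H_b$ be the Hilbert space with norm
$$\|g\|_{(b)}^2=\sum_{l=0}^b\int|g^{(l)}(u)|^2\omega(u)\,du .$$
The case $b=0$ corresponds to CFF. Let $M\ge1$ be a constant.

**Assumption 2.1 (Uniform bounds).** $X$ has a density bounded by $M$. The conditional density $f(y|x,w)$ of $Y$ and its first $b$ derivatives in $y$ are bounded by $M$ and are $M$-Lipschitz in $y$.

The derivative of $T$ is then
$$(T'_\varphi h)(u)=E\big[(I_W-\tau)f(u+\varphi(X)|X,W)\,h(X)\big].$$
For $l\le b$, the Cauchy–Schwarz inequality gives
$$|(T'_\varphi h)^{(l)}(u)|\le\sqrt2M^{3/2}\|h\|,\qquad |(T'_\varphi h)^{(l)}(u)-(T'_{\tilde\varphi}h)^{(l)}(v)|\le C(\|\varphi-\tilde\varphi\|+|u-v|)\|h\|. \tag{2.1}$$
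We write $T'=T'_{\varphi_\dagger}$.

**Assumption 2.2 (Smoothness and link condition).** $\|\varphi_\dagger\|_s\le M$, and $\|T'h\|_{(b)}\ge\|h\|_{b-a}/M$ for all $h\in L_0^2$.

**Proposition 2.1.** *Let Assumptions 2.1 and 2.2 hold with $s>a-b>0$. There is $\varrho>0$ such that*
$$\|T(\varphi)\|_{(b)}\ge\|\varphi-\varphi_\dagger\|_{b-a}/(2M)$$
*whenever $\|\varphi\|_s\le M$ and $\|\varphi-\varphi_\dagger\|\le\varrho$.*

This is the argument of Chen, Chernozhukov, Lee and Newey (2014), applied in $\mathbb H_b$. Each derivative in the norm lowers the required smoothness by one.

**Remark 1.** Let $b=0$ and let $W$ have finite support. Assumption 2.1 is then implied by the uniform bounds of CFF. Assumption 2.2 corresponds to their source condition, with $\beta=(s-1)/(a+1)$, and to one half of their link condition.

CFF use the unknown weight $f_U$. If $E(U^4)<\infty$, the link inequality for $\omega=f_U$ implies the same inequality for the Cauchy weight. It also forces $a\ge3/2$, so our restriction to such $a$ below costs nothing in their setting. Both claims are proved in Section A.2.

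## 3. Estimation

We observe an i.i.d. sample $(Y_i,X_i,W_i)$, $i\le n$. Let $\kappa$ be a kernel with distribution function $\bar\kappa$, let $\kappa_{h_u}=\kappa(\cdot/h_u)/h_u$, and let $\hat\tau=n^{-1}\sum_iI_{W_i}$. For $\varphi,h\in V_d$, define
$$\hat T(\varphi)(u)=\frac1n\sum_{i=1}^n(I_{W_i}-\hat\tau)\,\bar\kappa\Big(\frac{u-Y_i+\varphi(X_i)}{h_u}\Big),$$
$$(\hat T'_\varphi h)(u)=\frac1n\sum_{i=1}^n(I_{W_i}-\hat\tau)\,\kappa_{h_u}(u-Y_i+\varphi(X_i))\,h(X_i).$$
Fix an order $m>0$ and a step $0<c\le1/(4(b+1)M^3)$. Starting from $\hat\varphi_0\in V_d$, we iterate
$$\hat\varphi_{j+1}=\hat\varphi_j-c\,\Lambda^{-2m}\,\hat T_{\hat\varphi_j}^{\prime*}\,\hat T(\hat\varphi_j), \tag{3.1}$$
where the adjoint is that of a map from $(V_d,\|\cdot\|)$ to $\mathbb H_b$.

Iterating on the first derivative, as CFF do, corresponds for $p=1$ to the cosine basis with $m=1$ and $b=0$. Besides freeing $m$ and $b$, we keep the weight fixed and use the exact derivative of $\hat T$. No conditional expectation given $X$ is estimated.

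The remaining choices are as follows.

1. **Bandwidth and dimension.** If $b=0$, we always take $d=\lceil n^{1/3}\rceil$ and $h_u=1/d$. If $b\ge1$, we take $d=\lceil n^{1/(2s+2a-1)}\rceil$ and $h_u=\epsilon_0/d$, for a small constant $\epsilon_0$. Smoothing does not bias the equation at the truth, because $\kappa_{h_u}*T(\varphi_\dagger)=0$.

2. **Estimated stochastic error** ($b=0$). For an operator $S:V_d\to\mathbb H_b$, let
$$R_N(S)=c\sum_{k<N}(I-c\Lambda^{-2m}S^*S)^k\Lambda^{-2m}S^*,\qquad \hat R_N=R_N(\hat T'_{\hat\varphi_N}).$$
Let $\hat U_{Ni}=Y_i-\hat\varphi_N(X_i)$, with empirical distribution function $\hat F_N$. Put
$$\hat\zeta_{Ni}=(I_{W_i}-\hat\tau)(1\{\hat U_{Ni}\le\cdot\}-\hat F_N),\qquad \hat\sigma_N^2=\frac1n\sum_i\|\hat R_N\hat\zeta_{Ni}\|^2,$$
$$\hat\lambda_N=8\sqrt{\ell/n}\,\big\{\hat\sigma_N+(1+\|\hat R_N\|)^{2/3}\big\}.$$

3. **Stopping rule** ($b=0$). Let $\mathcal N=\{1,2,4,\dots,N_{\max}\}$, where $N_{\max}$ is the first power of two with $\|\hat R_N\|\ge n^{1/4}/\ell^4$ or $N\ge n^{m+1}$. In the manner of Goldenshluger and Lepski (2011), $\hat N$ minimizes over $\mathcal N$ the criterion
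$$\operatorname{crit}(N)=\hat\lambda_N+\max_{N'\in\mathcal N,\,N'\ge N}\big(\|\hat\varphi_{N'}-\hat\varphi_N\|-\hat\lambda_{N'}\big)_+ .$$

To return to the normalization $E(U)=0$, one adds the sample mean of the residuals to the estimate.

## 4. Asymptotic Properties

The conditions on the basis and kernel in Section A.1 are maintained throughout.

**Assumption 4.1 (Initial condition).** With probability at least $1-Mn^{-2}$, $\|\hat\varphi_0\|_s\le M$ and $\|\hat\varphi_0-\varphi_\dagger\|\le\varrho$.

The radius $\varrho$ does not depend on $n$. The starting value need not be consistent, and it may be computed from the same sample.

For $b=0$, the contribution of one observation to the noise is
$$\zeta=(I_W-\tau)(1\{U\le\cdot\}-F_U)\in\mathbb H_0.$$
Let $\psi_1,\psi_2,\dots$ be the Gram–Schmidt orthonormalization of $T'\chi_1,T'\chi_2,\dots$ in $\mathbb H_0$.

**Assumption 4.2 (Noise).** $\sum_{k\ge K}E\langle\zeta,\psi_k\rangle^2\le MK^{-\theta}$ for all $K\ge1$.

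Since $E\|\zeta\|_{(0)}^2\le1$, this assumption always holds with $\theta=0$. It holds with $\theta=1$ in Example 1, where $\psi_k$ oscillates at a frequency of order $k$.

**Assumption 4.3 (Reverse link conditions).** For all $h\in L^2_0$:

(i) $\|T'h\|_{(0)}\le M\|h\|_{-a}$;

(ii) $\|T'h\|_{H^l(\mathbb R)}\le M\|h\|_{l-a}$ for $l=b$ and $l=b+1$.

We use two classes of models (1.1):

- $\mathcal P(s,a,\theta)$ is defined by Assumptions 2.1 and 2.2 with $b=0$, and Assumptions 4.2 and 4.3(i).
- $\mathcal Q(s,a,b)$ is defined by Assumptions 2.1, 2.2 and 4.3(ii).

To control moments, the final estimate is projected on the ball $\{\|\varphi\|_r\le\sqrt n\}$. We write $\mathcal R_r(\hat\varphi)$ for $(E\|\hat\varphi-\varphi_\dagger\|_r^2)^{1/2}$ after this projection. With a Sobolev scale, $r=1/p$ gives the risk for the gradient.

**Theorem 4.1.** *Let $b=0$, $a\ge3/2$, $\theta\in[0,1]$, $a+\theta/2<s\le2m$ and $0\le r\le\min(m,s)$. There are $\varrho>0$ and $C$ such that, for every model in $\mathcal P(s,a,\theta)$ and under Assumption 4.1,*
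$$\mathcal R_r(\hat\varphi_N)\le C\Big(N^{-\frac{s-r}{2(a+m)}}+n^{-1/2}N^{\frac{a+r-\theta/2}{2(a+m)}}\Big)$$
*for all $N\ge1$ with*
$$(N+1)^{\frac a{2(a+m)}}\le n^{1/4}/\ell^3. \tag{4.1}$$
*The choice $N\asymp n^{2(a+m)/(2s+2a-\theta)}$ satisfies (4.1) and gives*
$$\mathcal R_r(\hat\varphi_N)\le Cn^{-\frac{s-r}{2s+2a-\theta}}.$$
*If $s\ge m$, Assumption 4.3(i) can be dropped.*

Because $m$ is free, the case $\theta=0$ gives the rate $n^{-s/(2s+2a)}$ for every $s>a$. The bound has only a bias term and a variance term. Estimating the operator does not affect its order, in any dimension $p$.

**Theorem 4.2.** *Let $b=0$, $a\ge3/2$, $\theta\in[0,1]$ and $a+\theta/2<s\le 2m$. There are $\varrho>0$ and $C$ such that, for every model in $\mathcal P(s,a,\theta)$ and under Assumption 4.1,*
$$\mathcal R_0(\hat\varphi_{\hat N})\le C\Big(\frac{\log n}n\Big)^{\frac s{2s+2a-\theta}}.$$

When $s<a$, the quadratic bound on the remainder of $T$ can exceed the linear term in $\mathbb H_0$. Running (3.1) in $\mathbb H_b$ overcomes this.

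**Theorem 4.3.** *Let $b\ge1$, $1\le a-b<s\le2m$, $0\le r\le\min(m,s)$ and $N=\lceil d^{2(a-b+m)}\rceil$. There are $\epsilon_0,\varrho>0$ and $C$ such that, for every model in $\mathcal Q(s,a,b)$ and under Assumption 4.1,*
$$\mathcal R_r(\hat\varphi_N)\le Cn^{-\frac{s-r}{2s+2a-1}}.$$

**Remark 2.** Fix a model in which $\varphi_\dagger$ is the only zero of $\|T(\cdot)\|_{(b)}$ in $\{\|\varphi\|_s\le M\}$. Then a minimizer of $\|\hat T(\varphi)\|_{(b)}$ over $\{\varphi\in V_d:\|\varphi\|_s\le M\}$ satisfies Assumption 4.1 for large $n$. Under global identification, the rates therefore need no prior guess.

## 5. Estimation with a binary instrument. Example and lower bounds

In this section $p=1$, the basis is trigonometric, and $W=\pm1$ with equal probabilities. Then $I_W-\tau=W\cdot(\frac12,-\frac12)$. We drop the constant vector and treat $T$ and $\zeta$ as real valued. Let $\phi$ be the standard normal density.

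**Example 1.** Let the density of $(U,X)$ given $W=w$ be
$$\phi(u)\{1+g_0(u,x)+wg_1(u-x)\},\qquad |g_0|,|g_1|\le1/4 .$$
The function $g_0$ generates endogeneity. It has bounded derivatives of all orders in $u$, and $\int g_0\,dx=0$. The function $g_1$ is a nonzero multiple of the periodic Bernoulli polynomial of degree $a\ge2$. Its Fourier coefficients have modulus proportional to $|j|^{-a}$ for $j\neq0$, and its derivative of order $a-2$ is Lipschitz.

Take the Cauchy weight and $\|\varphi_\dagger\|_s\le M$. Since $T'h=\phi\cdot(g_1*h)$, all our link conditions hold. Assumption 2.1 holds for $b\le a-2$, and Assumption 4.2 holds with $\theta=1$ (Section A.4). We obtain the rate $n^{-s/(2s+2a-1)}$ for $s>a+1/2$ and, if $a\ge3$, for all $s>2$.

For $a=4$ and $s=10$, our rate is $n^{-10/27}$. The bound of CFF is slower than $n^{-3/10}$, and the bound based on the noise norm is $n^{-10/28}$. For $a=4$ and $s=3$, which the identification condition of CFF excludes, our rate is $n^{-3/13}$.

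**Theorem 5.1.** *Let $M$ be large enough and $\varrho>0$. Restrict all classes to models with $\|\varphi_\dagger\|\le\varrho$, and let $\omega$ be bounded away from zero on $[0,1]$. In (i) and (ii), let $s>a>3/2$ and $\theta\in[0,1]$, and if $\theta>0$ let $\omega$ be uniform on $[0,1]$. Every estimator $\tilde\varphi$ satisfies the following.*

*(i)* $\displaystyle\sup_{\mathcal P(s,a,\theta)}E\|\tilde\varphi-\varphi_\dagger\|^2\ge C^{-1}n^{-\frac{2s}{2s+2a-\theta}}$.

*(ii) If $\sup_{\mathcal P(s',a,\theta)}E\|\tilde\varphi-\varphi_\dagger\|^2=O\big(n^{-\frac{2s}{2s+2a-\theta}-\nu}\big)$ for some $s'>s$ and $\nu>0$, then*
$$\sup_{\mathcal P(s,a,\theta)}E\|\tilde\varphi-\varphi_\dagger\|^2\ge C_\nu^{-1}\Big(\frac{\log n}n\Big)^{\frac{2s}{2s+2a-\theta}}.$$

*(iii) If $b\ge1$ and $s>a-b>3/2$, then* $\displaystyle\sup_{\mathcal Q(s,a,b)}E\|\tilde\varphi-\varphi_\dagger\|^2\ge C^{-1}n^{-\frac{2s}{2s+2a-1}}$.

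On these classes $\hat\varphi_0=0$ satisfies Assumption 4.1. Hence the $L^2$ rates of Theorems 4.1 and 4.3 are minimax there, and the logarithm in Theorem 4.2 is the exact cost of adaptation.

## 6. Conclusions

LF iteration in a Hilbert scale attains minimax rates in the model with independent discrete instruments, and it can be stopped from the data. A second scale on the image side extends the method to functions that are too rough for the usual identification argument.

Some cases remain open. The lower bounds are for a scalar regressor. On $\mathcal P(s,a,\theta)$, they are not matched when $a<s\le a+\theta/2$, and we do not treat the endpoint $s=a$. The tuning in Theorem 4.3 uses $s$ and $a$. We have not optimized the logarithmic factors in the stopping rule or studied its finite-sample behavior.

## A. Appendix

### A.1. Additional assumptions

The basis satisfies $\sup_x\sum_{k\le K}\chi_k(x)^2\le CK$ for all $K$, as every uniformly bounded basis does. The kernel $\kappa$ is a $C^\infty$ probability density supported in $[-1,1]$.

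Put $\varphi_d=\Pi_d\varphi_\dagger$. For $r\le s$,
$$\|\varphi_d-\varphi_\dagger\|_r\le Md^{r-s},\qquad\|\varphi_d-\varphi_\dagger\|_\infty\le Cd^{1/2-s}. \tag{A.1}$$
The second bound follows from the Cauchy–Schwarz inequality on dyadic blocks.

### A.2. Proofs for Section 2

**Proof of Proposition 2.1.** Let $e=\varphi-\varphi_\dagger$ and $\alpha=a-b$. By (2.1),
$$\|T(\varphi)-T'e\|_{(b)}\le C\|e\|^2\le C\|e\|_{-\alpha}\|e\|_\alpha.$$
By interpolation, $\|e\|_\alpha\le\varrho^{1-\alpha/s}(2M)^{\alpha/s}$. Take $\varrho$ small and use Assumption 2.2. ∎

**Proof of Remark 1.** The density $f_U$ is bounded by $M$ and $M$-Lipschitz. Hence
$$f_U(u)^2\le M\,P(|U-u|\le1)\le C(1+u^2)^{-2}.$$
So $f_U$ is at most a multiple of the Cauchy density, which gives the first claim.

For the second, note that the integral kernel of $T'$ is bounded and Lipschitz in $u$. Split $[-j,j]$ into $O(j\log j)$ intervals, of length $O((1+|u|)/j)$ near $u$. Freeze $u$ on each interval, and set the kernel to zero outside $[-j,j]$. The resulting operator has rank $O(j\log j)$. For the weight $f_U$, its squared Hilbert–Schmidt distance to $T'$ is $O(j^{-2})$.

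The link inequality bounds the $k$th singular value of $T'$ below by $k^{-a}/M$. Therefore $\sum_{k>Cj\log j}k^{-2a}=O(j^{-2})$, which forces $a\ge3/2$. ∎

### A.3. Proofs for Section 4

#### A.3.1. The estimated operator

Let $\bar\zeta=n^{-1}\sum_i\zeta_i$. We omit the index of the norm on $\mathbb H_b$ in this section.

**Lemma A.1.** *In the setting of Theorem 4.1 or 4.3, the following hold with probability $1-O(n^{-2})$.*

*(a) $|\hat\tau-\tau|\le C\sqrt{\ell/n}$, and $n^{-1}\sum_i|h(X_i)|\le C\|h\|$ for all $h\in V_d$.*

*(b) For all $\varphi\in V_d$ with $\|\varphi\|\le M+1$,*
$$\|\hat T'_\varphi-\kappa_{h_u}*T'_\varphi\|_{V_d\to\mathbb H_b}\le C\ell\,d^{b+1/2}n^{-1/2}.$$

*(c) If $b=0$, then $\|\bar\zeta\|\le C\sqrt{\ell/n}$ and $\|\hat T(\varphi_d)-\bar\zeta\|\le C(\ell n^{-2/3}+n^{-s/3})$. Under Assumption 4.3(i), the term $n^{-s/3}$ can be omitted.*

*(d) If $b\ge1$, then $\|\hat T(\varphi_d)-\kappa_{h_u}*T(\varphi_d)\|\le Cd^{b-1/2}n^{-1/2}$.*

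*Proof.* We apply Lemma A.4 repeatedly. In both settings $h_u\asymp1/d$ and $\ell\le d\le2n^{1/3}$.

(a) The first bound is immediate. For the second, use a $1/2$-net of the unit sphere of $V_d$ with at most $5^d$ points. Apply Lemma A.4 to $|h(X)|\le C\sqrt d$ with $x=Cd$.

(b) Fix $\varphi$ and a unit vector $h$, and let
$$\xi=(I_W-\tau)\kappa_{h_u}(\cdot-Y+\varphi(X))h(X).$$
Then $\|\xi\|\le Cd^{b+1}$, $E\|\xi\|^2\le Cd^{2b+1}$ and $E\xi=\kappa_{h_u}*T'_\varphi h$. For a unit vector $g$, condition on $(X,W)$ and use $f\le M$ and Young's inequality:
$$E\langle\xi,g\rangle^2\le C\sum_{l\le b}\big\||\kappa_{h_u}^{(l)}(-\cdot)|*(|g^{(l)}|\omega)\big\|_{L^2(\mathbb R)}^2\le Cd^{2b}.$$
With $x=Cd\ell$, the deviation of the sample mean is at most
$$Cd^b\big(\sqrt{d\ell/n}+d^2\ell/n\big)\le C\ell d^{b+1/2}n^{-1/2}.$$

The map $\varphi\mapsto\xi$ has a Lipschitz constant that is polynomial in $n$. A union bound over $e^{Cd\ell}$ pairs $(\varphi,h)$ therefore makes the bound uniform.

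The same argument with $I_W-\tau$ replaced by $1$ shows that the corresponding scalar average has norm at most $C(1+\ell d^{b+1/2}n^{-1/2})$. By (a), replacing $\tau$ with $\hat\tau$ preserves the bound.

(c) The bound on $\bar\zeta$ is immediate. Let $\bar\kappa_i=\bar\kappa((\cdot-Y_i+\varphi_d(X_i))/h_u)$. Since $\sum_i(I_{W_i}-\hat\tau)=0$,
$$\hat T(\varphi_d)-\bar\zeta=\frac1n\sum_i(I_{W_i}-\tau)(\bar\kappa_i-1\{U_i\le\cdot\})-(\hat\tau-\tau)\frac1n\sum_i(\bar\kappa_i-F_U).$$
The last average has norm at most $C(\sqrt{\ell/n}+h_u+d^{-s})$, so the last term is $O(\sqrt\ell\,n^{-5/6})$.

The summands of the first average are bounded, with second moment at most $C(h_u+d^{-s})$. That average is thus within $C\ell n^{-2/3}$ of its mean $\kappa_{h_u}*T(\varphi_d)$.

By (2.1), this mean has norm at most $Cd^{-s}$, and it is within $C(h_u+d^{-s})d^{-s}$ of $T'(\varphi_d-\varphi_\dagger)$. Under Assumption 4.3(i), the latter has norm at most $Cd^{-s-a}$.

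(d) The variable $(I_{W_i}-\tau)\bar\kappa_i$ has norm at most $Cd^{b-1/2}$. As in (b), its inner product with a unit vector has second moment at most $Cd^{2b-2}$. Apply Lemma A.4 with $x=3\ell$, and treat $\hat\tau$ as in (b). ∎

#### A.3.2. A deterministic analysis of the iteration

Let $0<\alpha<s\le2m$, and put
$$\mu=2(\alpha+m),\qquad J_j=(j+1)^{1/\mu}.$$
Let $S:V_d\to\mathbb H_b$ satisfy $c\|S\|^2\le1/2$ and $\|Sh\|\ge\|h\|_{-\alpha}/C$. If $s<m$, assume also the reverse inequality $\|Sh\|\le C\|h\|_{-\alpha}$. On $V_d$, define
$$G=\Lambda^{-m}S^*S\Lambda^{-m},\quad Q=I-c\Lambda^{-2m}S^*S,\quad R_N=R_N(S),\quad[h]_r=\|G^{(m-r)/\mu}\Lambda^mh\|.$$
Note that $[h]_{-\alpha}=\|Sh\|$ and $[h]_m=\|h\|_m$.

The link inequality reads $\Lambda^{-\mu}\le CG$. By Lemma A.5, $\|\Lambda^{-t}G^{-t/\mu}\|=\|G^{-t/\mu}\Lambda^{-t}\|\le C$ for $0\le t\le\alpha+m$. Hence
$$\|h\|_r\le C[h]_r\quad(-\alpha\le r\le m),\qquad[h]_r\le C\|h\|_r\quad(m\le r\le2m). \tag{A.2}$$
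Under the reverse inequality, the second bound also holds for $-\alpha\le r\le m$.

Since $Q=\Lambda^{-m}(I-cG)\Lambda^m$, spectral calculus and (A.2) give
$$[Q^kh]_r\le CJ_k^{r-t}[h]_t\ \ (r\le t),\qquad[\Lambda^{-2m}S^*g]_{2m+\alpha}\le\|g\|,\qquad[\Lambda^{-2m}h]_{2m}\le C\|h\|. \tag{A.3}$$
Summing over $k$, we get for $0\le r\le m$
$$\|R_Ng\|_r\le CJ_N^{\alpha+r}\|g\|,\qquad R_NS=I-Q^N,\qquad\|I-SR_N\|\le1. \tag{A.4}$$

Now let $F:V_d\to\mathbb H_b$ be continuously differentiable, let $z=F(0)$, and consider
$$e_{j+1}=e_j-c\Lambda^{-2m}F'(e_j)^*F(e_j).$$
Put $q_j=F(e_j)-z-Se_j$ and $\tilde q_j=(F'(e_j)-S)^*F(e_j)$. Then
$$e_N=Q^Ne_0-R_Nz-D_N,\qquad D_N=c\sum_{j<N}Q^{N-1-j}\Lambda^{-2m}(S^*q_j+\tilde q_j). \tag{A.5}$$

**Lemma A.2.** *Suppose that $J_j^\alpha\|q_j\|+J_j^{2\alpha}\|\tilde q_j\|\le\eta_jv_j$ for $j<N$, where $J_j^{2m}v_j$ is nondecreasing. Then, for $-\alpha\le r\le m$,*
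$$[D_N]_r\le CJ_N^rv_N\sum_{j<N}\eta_j\Big(\frac1{j+1}+\frac1{N-j}\Big).$$

*Proof.* By (A.3) and $v_j\le v_N(J_N/J_j)^{2m}$, the $j$th term of $D_N$ contributes at most
$$C\eta_jv_N(J_N/J_j)^{2m}\Big\{(N-j)^{-\frac{2m+\alpha-r}\mu}J_j^{-\alpha}+(N-j)^{-\frac{2m-r}\mu}J_j^{-2\alpha}\Big\}.$$
If $j<N/2$, then $N-j\asymp J_N^\mu$. The term is then at most $C\eta_jv_NJ_N^rJ_j^{-\mu}$, and $J_j^{\mu}=j+1$.

If $j\ge N/2$, then $J_j\asymp J_N$. The two powers of $N-j$ are at most $J_N^{\alpha+r}/(N-j)$ and $J_N^{2\alpha+r}/(N-j)$, respectively. ∎

**Lemma A.3.** *Suppose that $\|F'(e)-S\|\le C(\|e\|+\gamma)$ for $\|e\|\le1$, and that $\|z\|\le C\delta$, $\|e_0\|_s\le C$ and $\|e_0\|\le\varrho$. Let $\log(N+1)\le C\ell$ and $\delta J_N^{2\alpha}+\gamma J_N^\alpha\le\ell^{-2}$. Put*
$$\varrho_1=\varrho^{\frac{s-\alpha}{2(s+\alpha)}},\qquad \bar\eta=\varrho_1+\ell^{-1}.$$
*If $\bar\eta$ is small enough, then for $0\le r\le\min(m,s)$*
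$$\|e_N+R_Nz\|_r\le CJ_N^r\Big(J_N^{-s}+\bar\eta\max_{k\le N}\|R_kz\|+\ell^2\gamma\delta J_N^{2\alpha}\Big).$$
*Moreover, $J_N^\alpha\|e_N\|\log(N+2)\le C\bar\eta$.*

*Proof.* We have $[e_0]_s\le C$ and $[e_0]_{-\alpha}\le C\varrho$. By interpolation, $[e_0]_{(s+\alpha)/2}\le C\varrho_1$. So (A.3) gives, for $r\in\{-\alpha,0\}$,
$$[Q^je_0]_r\le CJ_j^r\beta_j,\qquad\beta_j=\min\big(J_j^{-s},\varrho_1J_j^{-(s+\alpha)/2}\big).$$
Define
$$v_j=\beta_j+\max_{k\le j}\|R_kz\|+\ell^2\gamma\delta J_j^{2\alpha},\qquad y_j=J_j^{-\alpha}\beta_j+\delta,\qquad\eta_j=J_j^\alpha\beta_j+\ell^{-2}.$$
The sequence $J_j^{2m}v_j$ is nondecreasing because $s\le2m$. For $j\le N$, the hypotheses and (A.4) give
$$v_j\le CJ_j^\alpha y_j,\quad y_j\le J_j^{-2\alpha}\eta_j,\quad\gamma\le J_j^{-\alpha}\eta_j,\quad\gamma y_j\le2J_j^{-2\alpha}\eta_jv_j. \tag{A.6}$$
Also $\eta_j\le\varrho_1J_j^{-(s-\alpha)/2}+\ell^{-2}$. Hence, for $k\le N$,
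$$\eta_k\log(k+2)+\sum_{j<k}\eta_j\Big(\frac1{j+1}+\frac1{k-j}\Big)\le C\bar\eta. \tag{A.7}$$

We show by induction that, for a suitable constant $L\ge1$ and all $k\le N$,
$$\|e_k\|\le Lv_k,\qquad\|F(e_k)\|\le Ly_k .$$
Within the induction, $C$ does not depend on $L$. Suppose the bounds hold for all $j<k$; this is vacuous if $k=0$. Then $\|e_j\|\le CL\bar\eta\le1$, and so
$$\|q_j\|\le CL^2(v_j+\gamma)v_j,\qquad\|\tilde q_j\|\le CL^2(v_j+\gamma)y_j .$$
By (A.6), Lemma A.2 applies with $CL^2\eta_j$ in place of $\eta_j$. With (A.7), it gives
$$[D_k]_r\le CL^2\bar\eta J_k^rv_k,\qquad-\alpha\le r\le m. \tag{A.8}$$

By (A.5), $\|e_k\|\le C(1+L^2\bar\eta)v_k$. This is at most $Lv_k$ if $L$ is large and $L^2\bar\eta$ is small. It follows that $\|q_k\|\le CL^2\bar\eta y_k$. Finally,
$$F(e_k)=SQ^ke_0+(I-SR_k)z-SD_k+q_k$$
has norm at most $C(1+L^2\bar\eta)y_k\le Ly_k$. This completes the induction.

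The first claim follows from (A.2), (A.3), (A.5) and (A.8). The second follows from $J_N^\alpha v_N\le C\eta_N$ and (A.7). ∎

In the proofs of Theorems 4.1–4.3, we take $F(e)=\hat T(\varphi_d+e)$ and $e_j=\hat\varphi_j-\varphi_d$. We work on the event where Lemma A.1 and the inequalities of Assumption 4.1 hold. There, $\|e_0\|\le\varrho$ and $\|e_0\|_s\le2M$. The final projection does not increase the error. It also ensures that an event of probability $O(n^{-2})$ adds only $O(n^{-1/2})$ to $\mathcal R_r$.

#### A.3.3. Proof of Theorem 4.1

Take $\alpha=a$, $S=T'|_{V_d}$, $\delta=\sqrt{\ell/n}$ and $\gamma=\ell n^{-1/3}$. By (2.1) and Lemma A.1, Lemma A.3 applies to every $N$ satisfying (4.1).

Write $J=J_N$ and $\rho_N=n^{-1/2}J^{2a/3}$. From (4.1), $a\ge3/2$ and $s>3/2+\theta/2$, we get $J\le n^{1/6}$ and
$$\ell^2\gamma\delta J^{2a}+\ell n^{-2/3}J^a\le C\rho_N,\qquad\rho_N+n^{-s/3}J^a\le2n^{-1/2}J^{a-\theta/2}. \tag{A.9}$$
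Lemma A.3, Lemma A.1(c) and (A.4) now give
$$\|e_N\|_r\le\|R_N\bar\zeta\|_r+CJ^r\Big(J^{-s}+\max_{k\le N}\|R_k\bar\zeta\|+n^{-1/2}J^{a-\theta/2}\Big). \tag{A.10}$$

It remains to bound the linear noise. Let $P_K$ be the projection on the closed span of $\{\psi_k:k\ge K\}$. Let $h_K\in V_{K-1}$ solve $T'h_K=(P_1-P_K)\bar\zeta$, so that $h_1=0$. By Assumption 2.2,
$$\|h_{2K}-h_K\|\le CK^a\|P_K\bar\zeta\|.$$

For $k\le N$, let $K$ be the largest power of two not exceeding $J_k$. Since $K\le d$ and $S^*=S^*P_1$,
$$R_k\bar\zeta=(I-Q^k)h_K+R_kP_K\bar\zeta .$$
By (A.2) and (A.3),
$$\|(I-Q^k)h_K\|_r\le\|h_K\|_r+CJ_k^{r-m}\|h_K\|_m\le CJ_k^r\|h_K\|.$$
Together with (A.4), this yields
$$\max_{k\le N}\|R_k\bar\zeta\|_r\le CJ^r\sum_{i\ge0:\,2^i\le J}2^{ia}\|P_{2^i}\bar\zeta\|. \tag{A.11}$$

Independence gives $E\zeta=0$, so $E\|P_K\bar\zeta\|^2\le MK^{-\theta}/n$. By Minkowski's inequality, the right side of (A.11) has root mean square at most $Cn^{-1/2}J^{r+a-\theta/2}$. Insert this in (A.10) and add (A.1).

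The stated choice of $N$ satisfies (4.1) because $a/(2s+2a-\theta)<1/4$. Assumption 4.3(i) was used only for $[e_0]_s\le C$ when $s<m$. ∎

#### A.3.4. Proof of Theorem 4.2

We keep the notation of the preceding proof, and put $\sigma_N^2=E\|R_N\zeta\|^2$. Call $N$ admissible if it is a power of two satisfying (4.1). There are $O(\ell)$ such values, and (A.11) gives $\sigma_N\le CJ^{a-\theta/2}$ for each.

Apply Lemma A.4 with $x=3\ell$ to $R_N\zeta$, whose norm is at most $CJ^a$, and to $\|R_N\zeta\|^2$. With probability $1-O(n^{-2})$, for all admissible $N$,
$$\|R_N\bar\zeta\|\le3\delta\sigma_N+C\delta^2J^a,\qquad\Big|\Big(\frac1n\sum_i\|R_N\zeta_i\|^2\Big)^{1/2}-\sigma_N\Big|\le C\delta J^a. \tag{A.12}$$
With the same probability, the empirical distribution function of the $U_i$ is within $C\delta$ of $F_U$ in $L^2(\omega)$. We work on this event too.

By spectral calculus, $[R_kz]_0$ is nondecreasing in $k$. Under Assumption 4.3(i), $[\cdot]_0$ is equivalent to $\|\cdot\|$. Hence $\max_{k\le N}\|R_kz\|\le C\|R_Nz\|$. For small $\bar\eta$, Lemma A.3, Lemma A.1(c), (A.9) and (A.12) give
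$$\|e_N\|\le CJ^{-s}+6\delta\sigma_N+C\rho_N. \tag{A.13}$$

*Step 1: the operator $\hat R_N$.* Let $\tilde S=\hat T'_{\hat\varphi_N}$ and $\varepsilon=\|\tilde S-S\|\le C(\|e_N\|+\gamma)$. By Lemma A.3, $\varepsilon J^a\log(N+2)\le C\bar\eta$. In particular, $c\|\tilde S\|^2\le1$.

For a unit vector $g$, the sequence $x_j=-R_j(\tilde S)g$ is the iteration for the map $x\mapsto\tilde Sx+g$, started at zero. Its residuals have norm at most one. Let $L=1+\max_{j\le N}\|x_j\|/J_j^a$. Lemma A.2, with $\eta_j=\varepsilon J_j^a$ and $v_j=LJ_j^a$, gives
$$\|x_j+R_jg\|\le CL\varepsilon J_j^{2a}\log(j+2).$$
With (A.4), this implies $L\le C+C\bar\eta L$, so $L\le C$. Therefore
$$\|\hat R_N-R_N\|\le C(\|e_N\|+\gamma)J^{2a}\log(N+2)\le C\bar\eta J^a. \tag{A.14}$$

*Step 2: the grid.* If $J$ exceeds a large constant, choose an integer $k\asymp J$ small enough that $\|Q^N\chi_k\|\le C(k/J)^m\le1/2$. Then $\|R_NS\chi_k\|\ge1/2$, while $\|S\chi_k\|\le Mk^{-a}$. With (A.4) and (A.14), we obtain
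$$1+\|\hat R_N\|\asymp J^a\quad\text{for all admissible }N.$$

The largest admissible $N$ has $J^a\asymp n^{1/4}/\ell^3$ and is smaller than $n^{m+1}$. So every element of $\mathcal N$ is admissible. Since $s>a+\theta/2$, $\mathcal N$ also contains some $N^\circ$ with $J_{N^\circ}\asymp(n/\ell)^{1/(2s+2a-\theta)}$.

*Step 3: the variance.* We have
$$\|1\{\hat U_{Ni}\le\cdot\}-1\{U_i\le\cdot\}\|^2\le C|\hat U_{Ni}-U_i|.$$
Lemma A.1(a) and (A.1) then give $n^{-1}\sum_i\|\hat\zeta_{Ni}-\zeta_i\|^2\le C(\|e_N\|+n^{-1/3})$. By (A.12) and (A.14),
$$\delta|\hat\sigma_N-\sigma_N|\le C\delta\ell J^{2a}(\|e_N\|+\gamma)+C\delta J^a(\|e_N\|+n^{-1/3})^{1/2}\le C\ell^{-1}\|e_N\|+C\rho_N. \tag{A.15}$$
The last step uses (4.1), (A.9) and $\delta J^a\|e_N\|^{1/2}\le\ell^{-1}\|e_N\|+\ell\delta^2J^{2a}$.

*Step 4: selection.* By Step 2, $\rho_N\le C\ell^{-1/2}\delta(1+\|\hat R_N\|)^{2/3}$. Combining this with (A.1), (A.13) and (A.15), we get
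$$\|\hat\varphi_N-\varphi_\dagger\|\le CJ_N^{-s}+\hat\lambda_N\quad(N\in\mathcal N),\qquad\hat\lambda_{N^\circ}\le CJ_{N^\circ}^{-s}.$$
Hence $\operatorname{crit}(N^\circ)\le CJ_{N^\circ}^{-s}$. By the definition of the criterion,
$$\|\hat\varphi_{\hat N}-\hat\varphi_{N^\circ}\|\le\operatorname{crit}(\hat N)+\operatorname{crit}(N^\circ)\le2\operatorname{crit}(N^\circ).$$
The triangle inequality completes the proof. ∎

#### A.3.5. Proofs of Theorem 4.3 and Remark 2

Take $\alpha=a-b$ and $S=(\kappa_{h_u}*T')|_{V_d}$. For $h\in V_d$, Assumption 4.3(ii) gives
$$\|Sh-T'h\|\le Ch_u\|T'h\|_{H^{b+1}(\mathbb R)}\le Ch_u\|h\|_{1-\alpha}\le C\epsilon_0\|h\|_{-\alpha}.$$
For small $\epsilon_0$, therefore, $\|Sh\|\asymp\|h\|_{-\alpha}$.

By (2.1) and Assumption 4.3(ii),
$$\|\kappa_{h_u}*T(\varphi_d)\|\le C(d^{-s-\alpha}+d^{-2s})\le Cd^{-s-\alpha}.$$
Also $d^{b-1/2}n^{-1/2}\asymp d^{-s-\alpha}$. By Lemma A.1, we may thus take
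$$\delta=d^{-s-\alpha},\qquad\gamma=\ell d^{1-s-\alpha}+d^{-s}$$
in Lemma A.3.

Since $J_N\asymp d$ and $s>\alpha\ge1$, the quantity $\delta J_N^{2\alpha}+\gamma J_N^\alpha$ decays as a power of $n$. Lemma A.3 and (A.4) give $\|e_N\|_r\le Cd^{r-s}$. With (A.1), this proves the theorem. ∎

For Remark 2, integrate the bound of Lemma A.1(b) along the segment from $\varphi_d$ to $\varphi$, and use part (c) or (d). This gives $\|\hat T(\varphi)-T(\varphi)\|=o(1)$ uniformly on the set over which we minimize. That set contains $\varphi_d$, and $\|T(\varphi_d)\|\to0$. On the compact set $\{\|\varphi\|_s\le M,\ \|\varphi-\varphi_\dagger\|\ge\varrho\}$, the continuous function $\|T(\cdot)\|$ is bounded away from zero. So the minimizer lies outside this compact set. ∎

### A.4. Proofs for Section 5

#### A.4.1. The noise condition in Example 1

The closure of the range of $T'$ consists of the functions $\phi\,g$ with $g$ periodic and of mean zero. Let $Z$ and $\Omega$ be the periodizations of $\phi\omega\zeta$ and $\phi^2\omega$. Then $P_1\zeta=\phi\,(Z-\lambda)/\Omega$, where the constant $\lambda$ gives $(Z-\lambda)/\Omega$ mean zero.

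This periodic function has uniformly bounded variation, so its Fourier coefficients are $O(1/|j|)$. Truncating its Fourier series gives $\|P_K\zeta\|^2\le C/K$. ∎

#### A.4.2. Proof of Theorem 5.1

Changing $\varphi_\dagger$ also changes $T'$. The alternatives must therefore preserve both exact independence and the link conditions. We build them from diffeomorphisms of the circle.

Let $\mathsf e_j(x)=e^{2\pi ijx}$, let $J$ be a large integer, and put $\epsilon=J^{-s}$. Take $b=0$ in (i) and (ii). In all parts, $\alpha=a-b$ satisfies $3/2<\alpha<s$. Sobolev spaces without a stated domain are periodic.

*Step 1: two designs.* Each design consists of an odd permutation $\varpi$ of $\mathbb Z$ and a family of smooth periodic functions $g$ of mean zero.

**Design A**, for (i) and (ii). Let $J'=\lceil J^{\theta/2}\rceil$. Put $\varpi(J)=J'$, $\varpi(j)=j+1$ for $J'\le j<J$, and $\varpi(j)=j$ for all other $j\ge0$. Take $g=0$ or $g(v)=\epsilon\sin(2\pi Jv)$.

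**Design B**, for (iii). Let $\varpi$ be the identity and $q=\lceil a\rceil$. Define the Prouhet–Thue–Morse signs $\iota_k$ by
$$\sum_{k<2^q}\iota_kz^k=\prod_{l<q}(1-z^{2^l}).$$
Let $\vartheta_0\ne0$ be smooth and supported in $(0,1)$, and let $\vartheta=\sum_k\iota_k\vartheta_0(2^q\cdot-k)$. For $\sigma\in\{\pm1\}^J$, take
$$g_\sigma(v)=\epsilon\sum_{k=0}^{J-1}\sigma_k\vartheta(Jv-k),\qquad v\in[0,1].$$

In both designs, let $\Phi$ be the inverse of $v\mapsto v+g(v)$, and put
$$\varphi_g(x)=x-\Phi(x)=g(\Phi(x)).$$
Then $\int\varphi_g=\int g(1+g')=0$. The map $y\mapsto y+Jg(y/J)$ is within $O(J\epsilon)=o(1)$ of the identity in every $C^l$ norm, and so is its inverse. Hence $\|\varphi_g^{(l)}\|_\infty\le C_l\epsilon J^l$. By interpolation, $\|\varphi_g\|_r\le C_r\epsilon J^r$ for $r\ge0$. In particular, $\|\varphi_g\|_s\le C$ and $\|\varphi_g\|_\alpha\to0$. Also $\|\varphi_g-g\|_\infty=o(\epsilon)$.

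*Step 2: the models.* With the signs $\varepsilon_j$ of Lemma A.6, let $t_j=\varepsilon_{|j|}|j|^{-a}$ and
$$\Gamma(u,x)=\sum_{j\ne0}t_j\,\mathsf e_{\varpi(j)}(u)\,\mathsf e_{-j}(x).$$
This function is real and has mean zero in each variable. Its derivatives in $u$ up to order $b+1$ are bounded uniformly in $J$. To see this, sum by parts on each of the boundedly many ranges where $\varpi(j)-j$ is constant, and use Lemma A.6 and $a-b>3/2$.

Let $B$ be the convolution of $1_{[-2,3]}$ with $\kappa$. It equals one on $[-1,2]$, and its periodization is constant. Put
$$\Delta_g(u)=\int_0^1B(u+\varphi_g(x))\,\Gamma(u+\varphi_g(x),x)\,dx.$$
Under $\mathbb P_g$, let the density of $(Y,X)$ given $W=w$ be
$$\phi(y)+wc_0\big\{B(y)\Gamma(y,x)-\Delta_g(y-\varphi_g(x))\big\}. \tag{A.16}$$

The term in braces is bounded, is supported in a fixed interval, and integrates to zero in $y$. For a small constant $c_0>0$, (A.16) is therefore a density bounded below by $\phi/2$. Under it, $X$ is uniform given $W$, and Assumption 2.1 holds.

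By the choice of $\Delta_g$, the density of $U=Y-\varphi_g(X)$ given $W=w$ is $\int\phi(u+\varphi_g(x))\,dx$. So $U$ is independent of $W$, and (1.1) holds with $\varphi_\dagger=\varphi_g$.

*Step 3: the link conditions.* Define linear maps by
$$\mathcal K\mathsf e_j=t_j\mathsf e_{\varpi(j)}\ \ (t_0=0),\qquad \mathcal G\mathsf e_j=\mathsf e_j\exp(-2\pi i\varpi(j)\varphi_g).$$
Write $B(y)=\int\hat B(t)e^{ity}dt$. For $h\in L_0^2$, the term $\Delta_g$ does not contribute to $T'h$. Thus $T'h$ is supported in a fixed interval, and
$$T'h=c_0\mathcal K\mathcal G^*h\ \text{ on }[0,1],\qquad T'h(u)=c_0\int\hat B(t)e^{itu}\,\mathcal K\mathcal G^*(e^{it\varphi_g}h)(u)\,dt\ \text{ on }\mathbb R. \tag{A.17}$$

We claim that $\mathcal G$ and $\mathcal G^{-1}$ are bounded on $H^r$, uniformly in $J$, for $r\in\{\alpha-1,\alpha\}$.

First consider the composition $\mathcal Ch=h\circ\Phi$. It is bounded for $0\le r\le1$, by a change of variables and interpolation. The identity $(\mathcal Ch)'=\Phi'\,\mathcal Ch'$ extends this inductively to $r\le\alpha$. Indeed, $\Phi'$ is bounded in $H^{\alpha-1}$, and this space multiplies $H^{r-1}$ because $\alpha-1>1/2$. The same argument applies to $\mathcal C^{-1}$. In Design B, $\mathcal G=\mathcal C$, so the claim holds.

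In Design A, $\mathcal G-\mathcal C$ vanishes outside the frequencies $J'\le|j|\le J$. On each of the two blocks $J'\le\pm j<J$, it equals $\mathcal C$ followed by multiplication by $e^{\mp2\pi i\varphi_g}-1$. This multiplier has $H^r$ norm $O(\epsilon J^r)=o(1)$. For $j=\pm J$, the $l$th derivative of $(\mathcal G-\mathcal C)\mathsf e_j$ is $O(J\epsilon\cdot J^l)$, so its $H^r$ norm is $o(J^r)$. Hence $\|\mathcal G-\mathcal C\|_{H^r\to H^r}\to0$, which proves the claim.

Since $\mathcal G$ fixes constants, $\mathcal G^*$ is an isomorphism of the mean-zero parts of $H^{-\alpha}$ and of $H^{1-\alpha}$. The first formula in (A.17) gives Assumption 2.2. Multiplication by $e^{it\varphi_g}$ has norm at most $C(1+|t|)^C$ on $H^{-\alpha}$ and $H^{1-\alpha}$, and $\hat B$ decays rapidly. The second formula therefore gives Assumption 4.3(i) in Design A and Assumption 4.3(ii) in Design B.

*Step 4: the noise condition in Design A.* Only $\theta>0$ needs proof, so $\omega$ is uniform on $[0,1]$. The range of $T'$ is then dense in the mean-zero functions on $[0,1]$.

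Since $\zeta$ has bounded variation, $P_1\zeta=c_0\mathcal K\xi$ for some $\xi\in H^{-a}$ whose Fourier coefficients satisfy $|j|^{-a}|\xi_j|\le C/|\varpi(j)|$. Hence
$$\|(I-\Pi_K)\xi\|_{-a}^2\le C\big(K^{-1}+J'^{-2}1\{K\le2J\}\big)\le CK^{-\theta}.$$
Summing over dyadic blocks gives $\|\Pi_K\xi\|_{1-a}\le CK^{1-\theta/2}$.

Let $\tilde\xi=(\mathcal G^*)^{-1}\xi$. By Step 3,
$$\|P_{K+1}\zeta\|\le\|P_1\zeta-T'\Pi_K\tilde\xi\|\le C\|(I-\Pi_K)\tilde\xi\|_{-a}\le\frac CK\|\Pi_K\xi\|_{1-a}+C\|(I-\Pi_K)\xi\|_{-a}\le CK^{-\theta/2}.$$
All the models thus belong to the required classes when $M$ is large.

*Step 5: proof of (i) and (ii).* Let $g=\epsilon\sin(2\pi J\cdot)$. We have
$$\Delta_g(u)=\sum_{j\ne0}t_j\mathsf e_{\varpi(j)}(u)\int_0^1B(u+\varphi_g)\,e^{2\pi i\varpi(j)\varphi_g}\,\mathsf e_{-j}\,dx.$$
The integral vanishes unless $J$ divides $j$, because $\varphi_g$ has period $1/J$. For $j=\pm J$, it is $O(\epsilon J')$.

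For $j=lJ$ with $|l|\ge2$, substitute $x=v+g(v)$. Since $\int(1+g')\mathsf e_{-j}=0$, the integral equals
$$\int\{B(u+g)-B(u)\}(1+g')\,\mathsf e_{-j}\,dv=O(\epsilon).$$
Thus $\|\Delta_g\|_\infty\le C\epsilon J^{-a}J'$. Since $\Delta_0=0$, (A.16) gives
$$\chi^2(\mathbb P_g,\mathbb P_0)\le CJ^{-(2s+2a-\theta)},\qquad\|\varphi_g\|\asymp J^{-s}.$$

Let $A=\{\|\tilde\varphi\|\ge\|\varphi_g\|/2\}$. The error is at least $\|\varphi_g\|/2$ on $A$ under $\mathbb P_0$, and on $A^c$ under $\mathbb P_g$. By the Cauchy–Schwarz inequality,
$$\mathbb P_g^n(A)^2\le\mathbb P_0^n(A)\exp\big(CnJ^{-(2s+2a-\theta)}\big).$$
With $J\asymp n^{1/(2s+2a-\theta)}$, the probabilities $\mathbb P_0^n(A)$ and $\mathbb P_g^n(A^c)$ cannot both be small. This proves (i).

For (ii), we argue as in Brown and Low (1996). Take $J\asymp(n/\ell)^{1/(2s+2a-\theta)}$, with a constant large enough that the exponential is at most $n^{\nu/2}$. The model $\mathbb P_0$ belongs to $\mathcal P(s',a,\theta)$, so Markov's inequality gives $\mathbb P_0^n(A)=O(n^{-\nu})$. Hence $\mathbb P_g^n(A)\to0$, and the risk under $\mathbb P_g$ is at least $\|\varphi_g\|^2/8$.

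*Step 6: proof of (iii).* In Design B, the substitution $x=v+g(v)$ gives
$$\Delta_g(u)=\int\hat B(t)e^{itu}\,\mathcal K\big[e^{itg}(1+g')\big](u)\,dt. \tag{A.18}$$
Let $g$ and $\tilde g$ differ only in the sign $\sigma_k$. The functions in square brackets differ by $\pm E_t(J\cdot-k)$, where
$$E_t=e^{it\epsilon\vartheta}(1+J\epsilon\vartheta')-e^{-it\epsilon\vartheta}(1-J\epsilon\vartheta'),\qquad|E_t|\le C(1+|t|)J\epsilon .$$

This expression is odd in $\vartheta$. So $E_t$ is a sum of $2^q$ equally spaced translates of one function, with the signs $\iota_0,\dots,\iota_{2^q-1}$. Their generating polynomial has a zero of order $q$ at $1$. Hence $E_t$ has $q$ vanishing moments, and it is the $q$th derivative of a function supported in $[0,1]$ that obeys the same bound. Rescaling and interpolating,
$$\|E_t(J\cdot-k)\|_{-r}\le C(1+|t|)\,\epsilon J^{1/2-r},\qquad0\le r\le q.$$
By (A.18),
$$\|\Delta_g-\Delta_{\tilde g}\|_{H^l(\mathbb R)}\le C\epsilon J^{l+1/2-a},\qquad l=0,1.$$

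When all signs are positive, $e^{itg}(1+g')-1$ has period $1/J$ and size $O((1+|t|)J\epsilon)$. Since $\mathcal K$ annihilates constants, $\|\Delta_g\|_{H^1(\mathbb R)}\le C\epsilon J^{2-a}$ in that case. Changing at most $J$ signs gives, for every $g$,
$$\|\Delta_g\|_{H^1(\mathbb R)}\le C\epsilon J^{5/2-a}\le CJ^{1-a}.$$

On the $k$th cell $[k/J,(k+1)/J]$, the function $\varphi_g$ depends only on $\sigma_k$. Moreover, $\|\varphi_g-\varphi_{\tilde g}\|^2\asymp\epsilon^2/J$. By (A.16),
$$\chi^2(\mathbb P_g,\mathbb P_{\tilde g})\le C\|\Delta_g-\Delta_{\tilde g}\|_{L^2(\mathbb R)}^2+C\|\Delta_g'\|_{L^2(\mathbb R)}^2\|\varphi_g-\varphi_{\tilde g}\|^2\le CJ^{-(2s+2a-1)}.$$

Take $J\asymp n^{1/(2s+2a-1)}$, and estimate each $\sigma_k$ by the sign whose function is closer to $\tilde\varphi$ on the $k$th cell. Each wrong sign costs at least $\epsilon^2/(CJ)$ in squared error. By Lemma A.7, the maximal risk is at least $\epsilon^2/C$. ∎

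### A.5. Useful lemmas

The following results are known.

**Lemma A.4.** *Let $\xi_i$ be i.i.d. in a separable Hilbert space. Suppose that $\|\xi_i\|\le A$, and that $\operatorname{Var}\langle\xi_i,g\rangle\le\sigma^2$ for every unit vector $g$. With probability at least $1-e^{-x}$,*
$$\Big\|\frac1n\sum_i\xi_i-E\xi_1\Big\|\le2\sqrt{\frac{E\|\xi_1\|^2}n}+\sigma\sqrt{\frac{2x}n}+\frac{3Ax}n .$$

This is Theorem 2.3 of Bousquet (2002), applied to the linear functionals of norm at most one.

**Lemma A.5 (Löwner–Heinz).** *If $0\le A_1\le A_2$ are symmetric matrices and $0\le t\le1$, then $A_1^t\le A_2^t$.*

**Lemma A.6 (Rudin–Shapiro; Rudin, 1959).** *There are signs $\varepsilon_j=\pm1$ such that $|\sum_{j=1}^K\varepsilon_je^{2\pi ijv}|\le5\sqrt K$ for all $K$ and $v$.*

**Lemma A.7 (Assouad; Tsybakov, 2009, Theorem 2.12).** *Consider laws indexed by $\sigma\in\{\pm1\}^J$. Suppose that the $\chi^2$ divergence between the $n$-sample laws is at most $A$ whenever the indices differ in one coordinate. Then every estimator of $\sigma$ has maximal expected Hamming error at least $c_AJ$, where $c_A>0$ depends only on $A$.*
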